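\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}

\title{Robustness of Semigroups and Sampled-data Systems\\ under Structured Relatively Bounded Perturbations:\\ A Characterization on Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ generate a strongly continuous semigroup and let $C$ be $A$-bounded. On Hilbert spaces, we give necessary and sufficient conditions for $A+\Delta C$ to be a generator for all small bounded operators $\Delta$. One is a bound on the first term of the Dyson--Phillips series, and another is a Bessel-type inequality for $C(\lambda I-A)^{-1}$. On Banach spaces, we show that generation for all small $\Delta$ already forces a Lipschitz estimate for the semigroups in the operator norm. It therefore implies robustness of exponential stability for sampled-data systems with bounded feedback, even if the control operator is unbounded. We also prove a generation theorem on Banach spaces that covers both small Miyadera--Voigt perturbations and small relatively bounded perturbations of analytic semigroups. As an application, we determine the semigroups that admit all small perturbations of a given fractional order.
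\end{abstract}

\section{Introduction}
The purpose of this paper is to decide which relatively bounded perturbations an infinite-dimensional sampled-data system can tolerate when only their size is known. This situation arises whenever a digital controller is applied to a partial differential equation with uncertain coefficients.

Stabilization of infinite-dimensional systems by sampled-data feedback is treated, e.g., in \cite{RT,LRT}, and robustness of continuous-time systems under structured perturbations in \cite{PT}. Wakaiki and Yamamoto \cite{WY} proved that sampled-data systems with bounded control operators remain exponentially stable under small Miyadera--Voigt perturbations and, if the semigroup is analytic, under small relatively bounded perturbations. Desch--Schappacher perturbations and unbounded control operators were added in \cite{W}. In each case one starts from a classical generation theorem and shows, by an argument specific to that theorem, that the perturbed semigroup is close to the nominal one in the operator norm. This leaves two questions. What is the full class of perturbations for which such a result holds? Is closeness in norm needed?

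Let $X\neq\{0\}$, $U$, and $Y$ be complex Banach spaces, and let $A$ generate a strongly continuous semigroup $T(t)$ on $X$. We fix $t_0>0$ and $M,w\geq1$ such that
\begin{equation}\label{eq:growth}
\|T(t)\|\leq Me^{wt/4}\qquad\forall t\geq0.
\end{equation}
We write $R(\lambda):=(\lambda I-A)^{-1}$, and $X_1$ stands for $\dom(A)$ with the norm $\|x\|_1:=\|(wI-A)x\|$. An operator $C\in\cL(X_1,Y)$ describes the structure of the uncertainty. For $\Delta\in\cL(Y,X)$, set
\[
A_\Delta:=A+\Delta C,\qquad \dom(A_\Delta):=\dom(A),
\]
and consider the sampled-data system
\begin{subequations}\label{eq:plant}
\begin{align}
&\dot x(t)=A_\Delta\big(x(t)-Nu(t)\big)+(B_0+\Delta H)u(t)\quad\forall t\geq0;\qquad x(0)=x^0\in X,\\
&u(k\tau+t)=Fx(k\tau)\qquad\forall t\in[0,\tau),~\forall k\in\mathbb Z_+,
\end{align}
\end{subequations}
where $\tau>0$, $N,B_0\in\cL(U,X)$, $H\in\cL(U,Y)$, and $F\in\cL(X,U)$. The case $N=0$, $H=0$ is that of \cite{WY}. Every control operator $B\in\cL(U,X_{-1})$ with values in the extrapolation space is obtained by taking $N=(wI-A_{-1})^{-1}B$ and $B_0=wN$. If $C$ is also defined on the range of $N$, then $H=CN$ produces the perturbation $\Delta Cx(t)$.

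If $A_\Delta$ generates a strongly continuous semigroup, we denote it by $T_\Delta(t)$. The solution of \eqref{eq:plant} is then defined by $x(k\tau+t)=\Lambda_\Delta(t)x(k\tau)$ for $0\le t\leq\tau$, where
\begin{equation}\label{eq:Lambda}
\Lambda_\Delta(t):=T_\Delta(t)(I-NF)+NF+\int_0^tT_\Delta(s)(B_0+\Delta H)F\,ds.
\end{equation}

\begin{definition}[Exponential stability]
The system \eqref{eq:plant} is \emph{exponentially stable with decay rate greater than $\omega$} if $A_\Delta$ is a generator and, for some $c\geq1$ and $\omega'>\omega$, all solutions satisfy $\|x(t)\|\leq ce^{-\omega't}\|x^0\|$ for $t\geq0$.
\end{definition}

We compare the following three forms of robustness.
\begin{itemize}
\item[(G)] There is $\epsilon>0$ such that $A_\Delta$ is a generator whenever $\|\Delta\|\leq\epsilon$.
\item[(L)] There are $\epsilon,L>0$ such that, whenever $\|\Delta\|\leq\epsilon$, the operator $A_\Delta$ is a generator and $\|T_\Delta(t)-T(t)\|\leq Le^{Lt}\|\Delta\|$ for all $t\geq0$.
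\item[(S)] There is $\epsilon>0$ such that \eqref{eq:plant} is exponentially stable with decay rate greater than $\omega$ whenever $\|\Delta\|\leq\epsilon$.
\end{itemize}
Our criteria involve only the unperturbed semigroup. The first term of the Dyson--Phillips series is
\[
\Phi_t(\Delta)x:=\int_0^tT(t-s)\Delta CT(s)x\,ds,\qquad x\in\dom(A).
\]
For $a\geq w$, we sample the line $\re\lambda=a$ with step $a$ and keep the points at which the resolvent is large:
\[
\lambda_{a,k}:=a(1+ik),\qquad \cI_a:=\{k\in\mathbb Z:a\|R(\lambda_{a,k})\|\geq1/3\}.
\]
The criteria are as follows; in the second, $Y$ is a Hilbert space.
\begin{itemize}
\item[(D)] There is $K\geq0$ such that
\begin{equation}\label{eq:D}
\|\Phi_t(\Delta)x\|\leq K\|\Delta\|\,\|x\|\qquad\forall t\in(0,t_0],~\forall\Delta\in\cL(Y,X),~\forall x\in\dom(A).
\end{equation}
\item[(R)] There are $K\geq0$ and $a_0\geq w$ such that for every $a\geq a_0$, every finite set $J\subset\cI_a$, and every orthonormal family $(e_k)_{k\in J}$ in $Y$,
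\begin{equation}\label{eq:R}
\sum_{k\in J}|\langle CR(\lambda_{a,k})x,e_k\rangle|^2\leq K^2\|x\|^2\qquad\forall x\in X.
\end{equation}
\end{itemize}

The main theorem requires no analyticity or contractivity of $T(t)$ and no admissibility of $C$.

\begin{theorem}\label{thm:Hilbert}
Let $X$ and $Y$ be Hilbert spaces. Then {\rm(G)}, {\rm(L)}, {\rm(D)}, and {\rm(R)} are equivalent. If \eqref{eq:plant} with $\Delta=0$ is exponentially stable with decay rate greater than $\omega$, then they are also equivalent to {\rm(S)}.
\end{theorem}

On Hilbert spaces, a linear operator $D:\dom(A)\to X$ satisfies $\|Dx\|\leq\epsilon\|Cx\|$ for all $x\in\dom(A)$ exactly when $D=\Delta C$ with $\|\Delta\|\leq\epsilon$. Call a hypothesis on $D$ a \emph{size condition} if it is inherited by every $D'$ with $\|D'x\|\leq\|Dx\|$ for all $x\in\dom(A)$. Both hypotheses in \cite{WY} are of this kind. By Theorem~\ref{thm:Hilbert}, every size condition on $D\in\cL(X_1,X)$ that guarantees generation implies (R) for $C=D$. Conversely, (R) guarantees generation for all small multiples of $D$. Up to the smallness constant, (R) is thus the weakest size condition possible.

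A large part of the theorem remains true on Banach spaces.

\begin{theorem}\label{thm:Banach}
Let $X$ and $Y$ be Banach spaces.
\begin{itemize}
\item[\rm(a)] Conditions {\rm(G)} and {\rm(L)} are equivalent and imply {\rm(D)}. If \eqref{eq:plant} with $\Delta=0$ is exponentially stable with decay rate greater than $\omega$, then {\rm(G)} and {\rm(L)} are equivalent to {\rm(S)}.
\item[\rm(b)] There is $q>0$, depending only on $M$, $w$, and $t_0$, with the following property. Suppose that \eqref{eq:D} holds and that
\begin{equation}\label{eq:dyadic}
\int_{t/2}^t\|CT(s)x\|\,ds\leq K\|x\|\qquad\forall t\in(0,t_0],~\forall x\in\dom(A).
\end{equation}
If $K\|\Delta\|\leq q$, then $A_\Delta$ is a generator and $\|T_\Delta(t)-T(t)\|\leq K\|\Delta\|/q$ for all $t\in[0,t_0]$.
\end{itemize}
\end{theorem}

The Miyadera--Voigt estimate $\int_0^{t_0}\|DT(s)x\|ds\leq\epsilon\|x\|$ of \cite{Mi,V} gives \eqref{eq:D} and \eqref{eq:dyadic} for $C=D$ with $K=Me^{wt_0/4}\epsilon$. Hence part (b), with $\Delta=I$, covers the first class in \cite{WY}. The second class is the case $\gamma=1$ of the next result.

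\begin{theorem}\label{thm:fractional}
Let $X$ be a Banach space and $0<\gamma\leq1$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $T(t)X\subset\dom(A)$ for all $t>0$, and $\sup_{0<t\leq1}t^{1/\gamma}\|AT(t)\|<\infty$.
\item[\rm(ii)] There is $\epsilon>0$ such that $A+D$ is a generator for every linear $D:\dom(A)\to X$ with
\begin{equation}\label{eq:moment}
\|Dx\|\leq\epsilon\|x\|^{1-\gamma}\|x\|_1^\gamma\qquad\forall x\in\dom(A).
\end{equation}
\item[\rm(iii)] Condition {\rm(G)} holds for $Y=X$ and $C=(wI-A)^\gamma$.
\end{itemize}
\end{theorem}

Let us compare these theorems with earlier results on generation. Desch and Schappacher \cite{DS} showed that only analytic semigroups tolerate all relatively bounded perturbations of rank one. Arendt and Batty \cite{AB} assumed generation for all rank-one perturbations of order $\gamma<1$ and obtained $\|AT(t)\|=O(t^{-\alpha})$ for every $\alpha>1/\gamma$. In the other direction, the classical theory \cite[Chapter~XIII]{HP} applies if $\alpha<1/\gamma$. Theorem~\ref{thm:fractional}, which concerns small perturbations of arbitrary rank, reaches $\alpha=1/\gamma$ in both directions. On Hilbert spaces, Kaiser and Weis \cite{KW} and Batty \cite{B} proved generation when both $DR(\lambda)$ and $R(\lambda)D$ are small on a half-plane. This is not a size condition, and the first bound alone is insufficient; see also Example~\ref{ex:loglog}. The Weiss--Staffans theorem \cite{ABE} unifies several sufficient conditions, but it assumes admissibility, which is not necessary for (G). We are not aware of an earlier characterization of (G) for general $A$ and $C$.

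Section~2 collects auxiliary estimates. We prove Theorem~\ref{thm:Banach}(a) in Section~3, and Theorems~\ref{thm:Banach}(b) and \ref{thm:fractional} in Section~4. Section~5 contains the proof of Theorem~\ref{thm:Hilbert} and a dual result on state feedback. Examples follow in Section~6.

\paragraph{Notation and terminology.}
We set $\mathbb Z_+:=\{0,1,2,\dots\}$. The bounded linear operators from $X$ to $Y$ form the space $\cL(X,Y)$, and $\cL(X):=\cL(X,X)$. A generator is always the generator of a strongly continuous semigroup, and $R(\lambda,A'):=(\lambda I-A')^{-1}$. Operator-valued integrals are understood in the strong sense. We write $f\lesssim g$ if $f\leq cg$ with $c$ depending only on $M$, $w$, and $t_0$, unless further dependence is stated. Standard facts on semigroups can be found in \cite{EN}.

\section{Preliminaries}
The passage from semigroups to sampled-data systems follows \cite{WY,W}.

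\begin{lemma}\label{lem:sampled}
If \eqref{eq:plant} with $\Delta=0$ is exponentially stable with decay rate greater than $\omega$, then {\rm(L)} implies {\rm(S)}.
\end{lemma}
\begin{proof}
If $A_\Delta$ is a generator, then $\Lambda_\Delta(t)$ is bounded on $[0,\tau]$ and $x(k\tau)=\Lambda_\Delta(\tau)^kx^0$. The required stability therefore holds exactly when the spectral radius of $\Lambda_\Delta(\tau)$ is less than $e^{-\omega\tau}$. By (L) and \eqref{eq:Lambda}, $\|\Lambda_\Delta(\tau)-\Lambda_0(\tau)\|=O(\|\Delta\|)$. The assertion follows from the upper semicontinuity of the spectral radius.
\end{proof}

By \eqref{eq:growth}, we have $\|R(\lambda)\|\leq2M/\re\lambda$ for $\re\lambda\geq w$, and $\|R(\lambda)\|_{\cL(X,X_1)}\leq3M$ for real $\lambda\geq w$. The next lemma shows that the points $\lambda_{b,k}$ with $k\in\cI_b$ control the whole half-plane.

\begin{lemma}\label{lem:lattice}
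Let $\re\lambda=a\geq w$. Let $b$ be the smallest of the numbers $a,2a,4a,\dots$ with $b\|R(\lambda)\|\geq1$. Let $k\in\mathbb Z$ satisfy $-b/2\leq\im\lambda-kb<b/2$, and put $\mu:=\lambda_{b,k}$. Then $k\in\cI_b$, $|\mu-\lambda|\leq2b$, and
\[
R(\lambda)=R(\mu)Q=QR(\mu)\quad\text{for some $Q\in\cL(X)$ with }\|Q\|\leq5M.
\]
\end{lemma}
\begin{proof}
The bound on $|\mu-\lambda|$ is clear, and $1\leq b\|R(\lambda)\|\leq2M$ by the minimality of $b$. The resolvent identity gives the factorization with $Q:=I+(\mu-\lambda)R(\lambda)$. We have $\|Q\|\leq1+2b\|R(\lambda)\|\leq5M$. Also $\|Q\|\leq3b\|R(\lambda)\|$, so that $\|R(\lambda)\|\leq3b\|R(\mu)\|\,\|R(\lambda)\|$. Hence $k\in\cI_b$.
\end{proof}

For $x\in\dom(A)$ and $\re\lambda\geq w$, the Laplace transform of $t\mapsto\Phi_t(\Delta)x$ is $G_\Delta(\lambda)x$, where
\[
G_\Delta(\lambda):=R(\lambda)\Delta CR(\lambda).
\]

\begin{lemma}\label{lem:D}
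If \eqref{eq:D} holds, then $\|\Phi_t(\Delta)x\|\lesssim Ke^{wt/2}\|\Delta\|\,\|x\|$ for all $t\geq0$ and $x\in\dom(A)$, and $\|CR(\lambda)\|\lesssim K$ whenever $\re\lambda\geq w$.
\end{lemma}
\begin{proof}
For $t>0$, put $n:=\lceil t/t_0\rceil$ and $h:=t/n$. The first estimate follows from \eqref{eq:growth} and
\[
\Phi_t(\Delta)x=\sum_{j=0}^{n-1}T\big((n-1-j)h\big)\Phi_h(\Delta)T(jh)x.
\]
It implies $\|G_\Delta(\lambda)\|\lesssim K\|\Delta\|/\re\lambda$. Taking the supremum over all $\Delta$ of rank one and norm at most one, we get $\|R(\lambda)\|\,\|CR(\lambda)\|\lesssim K/\re\lambda$. Thus $\|CR(\lambda_{b,k})\|\lesssim K$ for $b\geq w$ and $k\in\cI_b$, and Lemma~\ref{lem:lattice} gives the second estimate.
\end{proof}

Finally, we record two forms of Parseval's identity. The discrete one is familiar from \cite{P}.

\begin{lemma}\label{lem:Parseval}
Let $f$ be a continuous function from $[0,\infty)$ to a Hilbert space with $\|f(t)\|\leq ce^{wt/2}$, and let $\widehat f$ be its Laplace transform. Then, for every $a\geq w$,
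\[
a\int_{\mathbb R}\|\widehat f(a+i\xi)\|^2d\xi\leq9c^2,\qquad a^2\sum_{k\in\mathbb Z}\|\widehat f(\lambda_{a,k})\|^2\leq9c^2.
\]
\end{lemma}
\begin{proof}
Since $\|e^{-at}f(t)\|\leq ce^{-at/2}$, the first inequality follows from Plancherel's theorem. For the second, put $h:=2\pi/a$ and $g(s):=\sum_{n\geq0}e^{-a(s+nh)}f(s+nh)$. Then $\widehat f(\lambda_{a,k})=\int_0^he^{-ikas}g(s)ds$ and $\|g(s)\|\leq ce^{-as/2}/(1-e^{-\pi})$. Hence
\[
\sum_{k\in\mathbb Z}\|\widehat f(\lambda_{a,k})\|^2=h\int_0^h\|g(s)\|^2ds\leq\frac{2\pi c^2}{(1-e^{-\pi})^2a^2}\leq\frac{9c^2}{a^2}.\qedhere
\]
\end{proof}

\section{General semigroups and automatic continuity}
In this section we prove Theorem~\ref{thm:Banach}(a). Condition (G) contains no uniformity in $\Delta$, and the main task is to recover it. As in \cite{DS,AB}, we use Baire's theorem. It gives a uniform bound on some ball of perturbations. To move this ball to the origin, we choose its center so that the corresponding perturbation is bounded on $X_1$; cf.\ \cite[Section~III.1]{EN}.

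\begin{proposition}\label{prop:uniform}
If {\rm(G)} holds, then there are $r,m>0$ such that $A_\Delta$ is a generator and $\|T_\Delta(t)\|\leq me^{mt}$ for all $t\geq0$ whenever $\|\Delta\|\leq r$.
\end{proposition}
\begin{proof}
Decrease $\epsilon$ in (G) so that $3M\epsilon\|C\|\leq1/2$. For $\|\Delta\|\leq\epsilon$ and real $\lambda\geq w$, we have $\|\Delta CR(\lambda)\|\leq1/2$ and $\lambda I-A_\Delta=[I-\Delta CR(\lambda)](\lambda I-A)$. Therefore,
\begin{equation}\label{eq:Neumann}
R(\lambda,A_\Delta)=R(\lambda)\sum_{j=0}^\infty[\Delta CR(\lambda)]^j
\end{equation}
and $\frac12\|x\|_1\leq\|(wI-A_\Delta)x\|\leq\frac32\|x\|_1$. The isomorphism $wI-A_\Delta:X_1\to X$ commutes with $T_\Delta(t)$. Hence $T_\Delta(t)$ restricts to a strongly continuous semigroup on $X_1$, whose generator is the part $A_{\Delta,1}$ of $A_\Delta$ in $X_1$, and
\begin{equation}\label{eq:similar}
\tfrac13\|T_\Delta(t)\|\leq\|T_\Delta(t)\|_{\cL(X_1)}\leq3\|T_\Delta(t)\|.
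\end{equation}

For integers $l\geq w$, define
\[
\mathcal E_l:=\{\Delta\in\cL(Y,X):\|\Delta\|\leq\epsilon,~\|T_\Delta(t)\|\leq le^{lt}~~\forall t\geq0\}.
\]
By the Hille--Yosida theorem, the bound on the semigroup is equivalent to $\|R(\lambda,A_\Delta)^n\|\leq l(\lambda-l)^{-n}$ for all $\lambda>l$ and $n\geq1$. In view of \eqref{eq:Neumann}, the set $\mathcal E_l$ is thus closed under strong limits of sequences.

Let $\mathcal C$ be the norm closure of $\cL(Y,X_1)$ in $\cL(Y,X)$. The closed sets $\mathcal E_l\cap\mathcal C$ cover the ball of radius $\epsilon$ in $\mathcal C$. By Baire's theorem and density, there are $l$, $\delta\in(0,\epsilon]$, and $\Delta_0\in\cL(Y,X_1)$ such that $\Delta_0+\Delta\in\mathcal E_l$ for all $\Delta\in\mathcal C$ with $\|\Delta\|\leq\delta$. Since $P:=\Delta_0C$ belongs to $\cL(X_1)$, we have
\[
A_{\Delta,1}=A_{\Delta_0+\Delta,1}-P
\]
for these $\Delta$, with equality of domains. The bounded perturbation theorem on $X_1$ and \eqref{eq:similar} give
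\[
\|T_\Delta(t)\|\leq9l\exp\big((l+3l\|P\|_{\cL(X_1)})t\big)\qquad\forall t\geq0.
\]
Thus one set $\mathcal E_m$ contains every $\Delta\in\mathcal C$ with $\|\Delta\|\leq\delta$.

Now let $\Delta\in\cL(Y,X)$ satisfy $\|\Delta\|\leq r:=\delta/(2M)$. The operators $nR(n)\Delta$, $n\geq w$, belong to $\mathcal C$, have norm at most $\delta$, and converge strongly to $\Delta$. Hence $\Delta\in\mathcal E_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Banach}(a)]
Assume (G), and take $r,m$ from Proposition~\ref{prop:uniform}. Fix $\Delta$ with $\|\Delta\|=r$, $t>0$, and $x\in X$. For large $n$, the functions
\[
z\mapsto\big[(n/t)R(n/t,A_{z\Delta})\big]^nx
\]
are holomorphic on $|z|<1$ by \eqref{eq:Neumann}, and they are uniformly bounded by the Hille--Yosida estimates. They converge pointwise to $T_{z\Delta}(t)x$, which is therefore holomorphic in $z$. The Schwarz lemma yields
\[
\|T_{z\Delta}(t)x-T(t)x\|\leq2me^{mt}|z|\,\|x\|.
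\]
This proves (L). The converse is trivial.

Next assume (L), and let $\Delta$ be arbitrary. For $x\in\dom(A)$ and small $z\neq0$, differentiation of $s\mapsto T_{z\Delta}(t-s)T(s)x$ gives
\[
\frac{T_{z\Delta}(t)x-T(t)x}{z}=\int_0^tT_{z\Delta}(t-s)\Delta CT(s)x\,ds.
\]
Letting $z\to0$, we obtain \eqref{eq:D} with $K=Le^{Lt_0}$. Finally, (S) includes (G) by definition, so Lemma~\ref{lem:sampled} completes the proof.
\end{proof}

\section{First-order estimates and generation}
We turn to Theorem~\ref{thm:Banach}(b). Under its assumptions, $\int_0^t\|CT(s)x\|ds$ need not be bounded by a multiple of $\|x\|$, so the usual iteration is not available. Instead, we use an average of $T(h-r)T_\Delta(r)$ that nearly intertwines the two semigroups. Averages of this kind were used by Bratteli, Herman, and Robinson \cite{BHR} to compare groups that are close in norm. We begin with an a priori estimate that does not involve the norm of $C$.

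\begin{proposition}\label{prop:apriori}
Let $C\in\cL(X,Y)$ satisfy \eqref{eq:D} and \eqref{eq:dyadic}, and put $M_0:=1+Me^{wt_0/4}$. If $8M_0^3K\|\Delta\|<1$, then
\[
\|T_\Delta(t)-T(t)\|\leq4M_0^2K\|\Delta\|\qquad\forall t\in[0,t_0].
\]
\end{proposition}
\begin{proof}
Since $\Delta C$ is bounded, the function
\[
d(\theta):=\sup_{0\leq t\leq t_0}\|T_{\theta\Delta}(t)-T(t)\|
\]
is continuous on $[0,1]$, and $d(0)=0$. We show that
\begin{equation}\label{eq:bootstrap}
d(\theta)\leq1/(2M_0)\quad\Longrightarrow\quad d(\theta)\leq4M_0^2K\|\Delta\|.
\end{equation}
The second bound is strictly smaller than the first. Hence \eqref{eq:bootstrap} implies that $d$ never takes the value $1/(2M_0)$, and the assertion follows.

Assume the left side of \eqref{eq:bootstrap} and write $S(t):=T_{\theta\Delta}(t)$. Both $S(t)$ and $T(t)$ are bounded by $M_0$ on $[0,t_0]$. For $\Gamma\in\cL(Y,X)$, define
\[
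\Psi_t(\Gamma):=\int_0^tS(t-s)\Gamma CT(s)\,ds,\qquad\psi:=\sup_{0\leq t\leq t_0,~\|\Gamma\|\leq1}\|\Psi_t(\Gamma)\|<\infty.
\]
Let $0<2h\leq t_0$ and $\|\Gamma\|\leq1$. Splitting the integral at $h$ and using \eqref{eq:dyadic}, we find
\begin{equation}\label{eq:split}
\|\Psi_{2h}(\Gamma)\|\leq\|S(h)\Psi_h(\Gamma)\|+M_0K.
\end{equation}

Put $V(t):=\int_0^tT(t-r)S(r)dr$ and $\Omega:=V(h)/h$. Then $\|\Omega\|\leq M_0^2$ and
\begin{equation}\label{eq:Omega}
\|S(h)-\Omega\|=\left\|\frac1h\int_0^h[S(h-r)-T(h-r)]S(r)\,dr\right\|\leq\frac12.
\end{equation}
Splitting the integral for $V(h+u)$ at $h$ and at $u$ gives
\[
T(u)V(h)+V(u)S(h)=T(h)V(u)+V(h)S(u)\qquad\forall u\geq0.
\]
With $P:=S(h)-T(h)$, this reads
\[
\Omega S(u)=T(u)\Omega+\frac1h\int_0^uT(u-r)PS(r)\,dr.
\]
We insert this identity, with $u=h-s$, into $\Omega\Psi_h(\Gamma)$ and change the order of integration. The result is
\[
\Omega\Psi_h(\Gamma)=\Phi_h(\Omega\Gamma)+\frac1h\int_0^h\Phi_{h-r}\big(PS(r)\Gamma\big)\,dr.
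\]
Since $\|PS(r)\|\leq1/2$, the estimate \eqref{eq:D} yields $\|\Omega\Psi_h(\Gamma)\|\leq(M_0^2+1/2)K$. Together with \eqref{eq:split} and \eqref{eq:Omega}, this shows that
\[
\psi\leq\psi/2+(M_0^2+M_0+1/2)K.
\]
As $M_0\geq2$, we conclude that $\psi\leq4M_0^2K$. Now \eqref{eq:bootstrap} follows from $S(t)-T(t)=\Psi_t(\theta\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Banach}(b)]
For $n\geq w$, set $C_n:=nCR(n)\in\cL(X,Y)$. Since $R(n)$ commutes with $T(t)$, the operator $C_n$ satisfies \eqref{eq:D} and \eqref{eq:dyadic} with the constant $2MK$. Let $K\|\Delta\|\leq q<1/(16MM_0^3)$. By Proposition~\ref{prop:apriori}, the semigroup $S_n(t)$ generated by $A+\Delta C_n$ satisfies
\begin{equation}\label{eq:Sn}
\|S_n(t)-T(t)\|\leq8MM_0^2K\|\Delta\|\leq K\|\Delta\|/q\le 1\qquad\forall t\in[0,t_0].
\end{equation}
In particular, $\|S_n(t)\|\leq M_0^{1+t/t_0}$ for all $t\geq0$.

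By Lemma~\ref{lem:D}, we may decrease $q$ so that $\Delta CR(\lambda)$ and $\Delta C_nR(\lambda)=\Delta CR(\lambda)nR(n)$ have norm at most $1/2$ for real $\lambda\geq w$. The series \eqref{eq:Neumann} then shows that $R(\lambda,A_\Delta)$ exists and is the strong limit of $R(\lambda,A+\Delta C_n)$. The Hille--Yosida estimates pass to the limit, so the densely defined operator $A_\Delta$ is a generator. By the Trotter--Kato theorem, $S_n(t)\to T_\Delta(t)$ strongly, and \eqref{eq:Sn} gives the desired estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fractional}]
We take $t_0=1$ and allow constants to depend on $A$ and $\gamma$.

(i)$\Rightarrow$(ii). Let $D$ satisfy \eqref{eq:moment}. By Theorem~\ref{thm:Banach}(b), it suffices to verify \eqref{eq:D} and \eqref{eq:dyadic} for $C=D$ with $K\lesssim\epsilon$. From (i) we get $\|DT(s)\|\lesssim\epsilon/s$ for $0<s\leq1$. This proves \eqref{eq:dyadic} and bounds the part of the integral $\Phi_t(\Delta)x$ over $[t/2,t]$.

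For the part over $[0,t/2]$, put $\nu:=w+t^{-1/\gamma}$ and $W:=DR(\nu)$. Then $D=\nu W-WA$ on $\dom(A)$, and \eqref{eq:moment} gives $\|W\|\lesssim\epsilon\nu^{\gamma-1}\leq\epsilon t^{1/\gamma-1}$. The term $\nu W$ has norm $\lesssim\epsilon/t$, so its contribution is $\lesssim\epsilon\|\Delta\|\,\|x\|$. For the other term, integration by parts gives
\[
\int_0^{t/2}T(t-s)\Delta WAT(s)x\,ds=\Big[T(t-s)\Delta WT(s)x\Big]_{s=0}^{t/2}+\int_0^{t/2}AT(t-s)\Delta WT(s)x\,ds.
\]
The norm of the right side is $\lesssim(1+t^{1-1/\gamma})\|W\|\,\|\Delta\|\,\|x\|\lesssim\epsilon\|\Delta\|\,\|x\|$.

(ii)$\Rightarrow$(iii). This follows from the moment inequality $\|(wI-A)^\gamma x\|\lesssim\|x\|^{1-\gamma}\|x\|_1^\gamma$.

(iii)$\Rightarrow$(i). By Theorem~\ref{thm:Banach}(a), condition (D) holds, and here $\Phi_t(I)x=t(wI-A)^\gamma T(t)x$. Since fractional powers are closed, $(wI-A)^\gamma T(t)$ is defined on all of $X$ and has norm $\lesssim1/t$ for $0<t\leq1$. Choose an integer $m>1/\gamma$. Then
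\[
\|(wI-A)^{m\gamma}T(t)\|=\big\|[(wI-A)^\gamma T(t/m)]^m\big\|\lesssim t^{-m}.
\]
The moment inequality for the exponents $0<1<m\gamma$ gives $\|(wI-A)T(t)\|\lesssim t^{-1/\gamma}$.
\end{proof}

\section{Hilbert spaces and the resolvent criterion}
Throughout this section, $X$ and $Y$ are Hilbert spaces. Let $a\geq w$, let $J\subset\mathbb Z$ be finite, and let $(y_k)_{k\in J}$ be arbitrary unit vectors in $X$. Applying Lemma~\ref{lem:Parseval} to $T(t)z$, we see that the vectors $z_k:=aR(\lambda_{a,k})^*y_k$ satisfy
\begin{equation}\label{eq:Bessel}
\sum_{k\in J}|\langle z,z_k\rangle|^2\leq9M^2\|z\|^2\qquad\forall z\in X.
\end{equation}
Equivalently, $\|\sum_k\alpha_kz_k\|^2\leq9M^2\sum_k|\alpha_k|^2$ for all scalars $\alpha_k$. This observation is used in both directions of the proof.

\begin{proposition}\label{prop:DR}
Condition {\rm(D)} implies {\rm(R)}.
\end{proposition}
\begin{proof}
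Fix $a\geq w$, a finite set $J\subset\cI_a$, and an orthonormal family $(e_k)_{k\in J}$. By Lemmas~\ref{lem:D} and \ref{lem:Parseval} and the density of $\dom(A)$,
\begin{equation}\label{eq:discrete}
a^2\sum_{k\in J}\|G_\Delta(\lambda_{a,k})x\|^2\lesssim K^2\|\Delta\|^2\|x\|^2\qquad\forall x\in X,~\forall\Delta\in\cL(Y,X).
\end{equation}
Since $J\subset\cI_a$, the unit vectors $y_k$ can be chosen so that $\|z_k\|\geq1/4$. For $\sigma\in\{-1,1\}^J$, define
\[
\Delta_\sigma v:=\sum_{l\in J}\sigma_l\langle v,e_l\rangle z_l,\qquad v\in Y.
\]
Then $\|\Delta_\sigma\|\leq3M$ by \eqref{eq:Bessel}, and
\[
a\langle G_{\Delta_\sigma}(\lambda_{a,k})x,y_k\rangle=\sum_{l\in J}\sigma_l\langle CR(\lambda_{a,k})x,e_l\rangle\langle z_l,z_k\rangle.
\]
The mean over $\sigma$ of the squared modulus of this sum equals the sum of the squared moduli of its terms. Keeping only $l=k$, we see that it is at least $4^{-4}|\langle CR(\lambda_{a,k})x,e_k\rangle|^2$. Averaging \eqref{eq:discrete} over $\Delta=\Delta_\sigma$ therefore proves (R).
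\end{proof}

The last step of the next proof is the inversion argument of Gomilko \cite{G} and Shi and Feng \cite{SF}, which also underlies \cite{B}.

\begin{proposition}\label{prop:RD}
If {\rm(R)} holds, then \eqref{eq:D} and \eqref{eq:dyadic} hold with some constant.
\end{proposition}
\begin{proof}
We may enlarge $w$ so that $w=a_0$. In this proof, constants may also depend on $C$ and $Y$.

\emph{Step 1: the estimate \eqref{eq:dyadic}.}
Taking sets $J$ with one element in \eqref{eq:R} and using Lemma~\ref{lem:lattice}, we obtain
\begin{equation}\label{eq:Hinf}
\sup_{\re\lambda\geq w}\|CR(\lambda)\|<\infty.
\end{equation}
For $x\in\dom(A)$, the function $sCT(s)x$ has the Laplace transform $CR(\lambda)R(\lambda)x$. By Plancherel's theorem, \eqref{eq:Hinf}, and Lemma~\ref{lem:Parseval},
\begin{equation}\label{eq:weighted}
\int_0^\infty s^2e^{-2as}\|CT(s)x\|^2ds\lesssim\frac{\|x\|^2}{a}\qquad\forall a\geq w.
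\end{equation}
With $a=w+1/t$, the Cauchy--Schwarz inequality on $[t/2,t]$ gives \eqref{eq:dyadic}.

\emph{Step 2: from orthonormal to Bessel families.}
We claim that \eqref{eq:R} holds, possibly with another constant, for every family $(e_k)_{k\in J}$ such that
\begin{equation}\label{eq:Bessel1}
\sum_{k\in J}|\langle v,e_k\rangle|^2\leq\|v\|^2\qquad\forall v\in Y.
\end{equation}
If $\dim Y<\infty$, then $\sum_k\|e_k\|^2\leq\dim Y$, and the claim follows from \eqref{eq:Hinf}. Let $\dim Y=\infty$. By \eqref{eq:Bessel1}, the map $E:\mathbb C^J\to Y$, $E\alpha:=\sum_k\alpha_ke_k$, is a contraction. We can write $E=E_0|E|$ with an isometry $E_0$, so $E$ is the mean of the two isometries $E_0\big(|E|\pm i(I-|E|^2)^{1/2}\big)$. The left side of \eqref{eq:R} is convex in $E$, and isometries correspond to orthonormal families. This proves the claim.

\emph{Step 3: an estimate on vertical lines.}
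Let $\|\Delta\|\leq1$, $x\in X$, and $b\geq w$, and let $J\subset\cI_b$ be finite. Choose unit vectors $y_k$ with $\langle G_\Delta(\lambda_{b,k})x,y_k\rangle=\|G_\Delta(\lambda_{b,k})x\|$. By \eqref{eq:Bessel}, the vectors $e_k:=(3M)^{-1}b\Delta^*R(\lambda_{b,k})^*y_k$ satisfy \eqref{eq:Bessel1}. Moreover,
\[
3M\langle CR(\lambda_{b,k})x,e_k\rangle=b\|G_\Delta(\lambda_{b,k})x\|.
\]
Since $J$ is arbitrary, Step~2 and Lemma~\ref{lem:Parseval} yield
\begin{equation}\label{eq:sum}
\sum_{k\in\cI_b}\big(\|G_\Delta(\lambda_{b,k})x\|^2+\|R(\lambda_{b,k})x\|^2\big)\lesssim\frac{\|x\|^2}{b^2}.
\end{equation}

Now fix $a\geq w$. To each $\lambda=a+i\xi$, associate $b$, $k$, $\mu$, and $Q$ as in Lemma~\ref{lem:lattice}. By the resolvent identity,
\[
G_\Delta(\lambda)x=Q\big[G_\Delta(\mu)x+(\mu-\lambda)R(\mu)\Delta CR(\lambda)R(\mu)x\big].
\]
Since $|\mu-\lambda|\,\|R(\mu)\|\leq4M$, it follows from \eqref{eq:Hinf} that
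\[
\|G_\Delta(\lambda)x\|\lesssim\|G_\Delta(\mu)x\|+\|R(\mu)x\|.
\]
All $\xi$ associated with a given pair $(b,k)$ lie in an interval of length $b$. Hence \eqref{eq:sum} gives
\begin{equation}\label{eq:line}
\int_{\mathbb R}\|G_\Delta(a+i\xi)x\|^2d\xi\lesssim\sum_{j=0}^\infty\frac{\|x\|^2}{2^ja}=\frac{2\|x\|^2}{a}.
\end{equation}

\emph{Step 4: inversion.}
Let $\|\Delta\|\le1$, $x\in\dom(A)$, and $y\in X$. The continuous function $g(t):=t\langle\Phi_t(\Delta)x,y\rangle$ has the Laplace transform
\[
\widehat g(\lambda)=-\langle G_\Delta'(\lambda)x,y\rangle=\big\langle G_\Delta(\lambda)x+\Delta CR(\lambda)R(\lambda)x,\,R(\lambda)^*y\big\rangle.
\]
We use \eqref{eq:Hinf}, \eqref{eq:line}, and Lemma~\ref{lem:Parseval} for $T(t)x$ and $T(t)^*y$. The Cauchy--Schwarz inequality then gives $\int_{\mathbb R}|\widehat g(a+i\xi)|d\xi\lesssim\|x\|\,\|y\|/a$. By Fourier inversion, $|g(t)|\lesssim e^{at}\|x\|\,\|y\|/a$ for all $t>0$ and $a\geq w$. The choice $a=w+1/t$ proves \eqref{eq:D}.
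\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Hilbert}]
Theorem~\ref{thm:Banach}(a) gives (G)$\Leftrightarrow$(L)$\Rightarrow$(D) and the statement on (S). Proposition~\ref{prop:DR} gives (D)$\Rightarrow$(R). Finally, (R)$\Rightarrow$(G) follows from Proposition~\ref{prop:RD} and Theorem~\ref{thm:Banach}(b).
\end{proof}

By duality, we can also identify the control operators for which every small continuous-time state feedback produces a semigroup.

\begin{corollary}
Let $X$ and $U$ be Hilbert spaces and $B\in\cL(U,X_{-1})$. The part of $A_{-1}+BF$ in $X$ is a generator for all $F\in\cL(X,U)$ of sufficiently small norm if and only if there are $K\ge0$ and $a_0\geq w$ such that
\[
\sum_{k\in J}|\langle x,R(\lambda_{a,k},A_{-1})Be_k\rangle|^2\leq K^2\|x\|^2
\]
for all $x\in X$, $a\geq a_0$, finite $J\subset\cI_a$, and orthonormal families $(e_k)_{k\in J}$ in $U$.
\end{corollary}
\begin{proof}
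Put $N:=R(w,A_{-1})B$ and $C:=N^*(wI-A^*)$, so that $CR(\overline\lambda,A^*)=[R(\lambda,A_{-1})B]^*$. For small $F$, the part of $A_{-1}+BF$ in $X$ has the resolvent $(I-NF)^{-1}R(w)$ at $w$, and this equals $R(w,A^*+F^*C)^*$. The part is therefore the adjoint of the closed operator $A^*+F^*C$, so one is a generator if and only if the other is. Apply Theorem~\ref{thm:Hilbert} to $A^*$ and $C$, noting that the index sets for $A^*$ are $-\cI_a$.
\end{proof}

\section{Examples}
We first give two cases in which the criterion simplifies. We then consider two partial differential equations to which neither theorem of \cite{WY} applies. Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$ and $f_n(\zeta):=(2\pi)^{-1/2}e^{in\zeta}$ for $n\in\mathbb Z$.

\begin{example}[Finitely many uncertain channels, and groups]
Let $X$ and $Y$ be Hilbert spaces. By Theorem~\ref{thm:Banach}(a) and Lemma~\ref{lem:D}, the bound \eqref{eq:Hinf} is necessary for (G); for related converses based on rank-one perturbations, see \cite{DS,B,AB}. If $\dim Y<\infty$, then the sum in \eqref{eq:R} has at most $\dim Y$ terms. In this case, (G) is equivalent to \eqref{eq:Hinf}.

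Next let $Y$ be arbitrary and let $T(t)$ be a group. If (G) holds, then \eqref{eq:weighted}, applied to $T(-1)x$ and restricted to $1\leq s\leq2$, shows that
\[
\int_0^1\|CT(s)x\|^2ds\leq c\|x\|^2\qquad\forall x\in\dom(A)
\]
for some $c$. Conversely, this estimate implies (G) by the Miyadera--Voigt theorem. For groups, (G) is thus equivalent to the admissibility of $C$.
\end{example}

\begin{example}[Korteweg--de Vries--Burgers equation with uncertain viscosity]\label{ex:KdV}
Let $X=Y=L^2(\mathbb T)$, $A=-\partial^3+\partial^2$ with domain $H^3(\mathbb T)$, and $C=\partial^2$. Since $Af_n=(in^3-n^2)f_n$, the semigroup is not analytic. The Miyadera--Voigt estimate also fails on every interval $[0,t_0]$. Indeed, take $j_0$ with $4^{-j_0}\leq t_0$, and consider the unit vector
\[
x:=\frac1{\sqrt m}\sum_{j=j_0+1}^{j_0+m}f_{2^j}.
\]
For each $j$ in this sum, we have $\|CT(s)x\|\geq e^{-2}4^j/\sqrt m$ on $[4^{-j},2\cdot4^{-j}]$. Hence $\int_0^{t_0}\|CT(s)x\|ds\geq e^{-2}\sqrt m$.

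On the other hand, $\|AT(t)\|=O(t^{-3/2})$ as $t\downarrow0$, and $\|Cx\|\leq\|x\|^{1/3}\|x\|_1^{2/3}$. Theorem~\ref{thm:fractional} with $\gamma=2/3$ gives (G). By Theorem~\ref{thm:Banach}(a), an exponentially stable system \eqref{eq:plant} with this generator remains exponentially stable when $\partial^2$ is replaced by $(1+b)\partial^2$, for every $b$ that is sufficiently small in $L^\infty(\mathbb T)$.
\end{example}

\begin{example}[Uncertain coupling of diffusion and transport]\label{ex:loglog}
Let $X=L^2(\mathbb T)\times L^2(\mathbb T)$, $Y=L^2(\mathbb T)$, and $A=\operatorname{diag}(\partial^2,\partial)$ with domain $H^2(\mathbb T)\times H^1(\mathbb T)$. For a nonincreasing function $\varphi:[0,\infty)\to(0,\infty)$, define
\[
C(u,v):=\sum_{n\neq0}n^2\varphi(n^2)\langle u,f_n\rangle f_n.
\]
The bound \eqref{eq:Hinf} holds for every such $\varphi$. We shall prove that
\begin{equation}\label{eq:loglog}
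\text{(G) holds}\quad\Longleftrightarrow\quad\varphi(s)=O\Big(\frac1{\log\log s}\Big)\quad\text{as }s\to\infty.
\end{equation}
Here the semigroup is not differentiable. For $\varphi(s)=1/\log\log(s+16)$, the vectors of Example~\ref{ex:KdV} show that the Miyadera--Voigt estimate fails as well.

For a scalar matrix $m$, let $\|m\|_{\rm S}$ be its Schur multiplier norm, that is, the norm of entrywise multiplication by $m$ on the bounded operators between $\ell^2$-spaces. We use the following standard properties. This norm does not increase if rows or columns are deleted, repeated, or multiplied by scalars of modulus at most one. The norm of a block diagonal matrix is the supremum of the norms of its blocks. The triangular $n\times n$ matrix of ones has norm comparable to $\log(n+1)$; see \cite{KP}.

Since $i\mathbb Z$ is contained in the spectrum of $A$, we have $\cI_a=\mathbb Z$ for all $a\geq w$. Furthermore,
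\[
\langle CR(\lambda_{a,k})(u,v),e_k\rangle=\sum_{n\neq0}m_a(k,n)\langle f_n,e_k\rangle\langle u,f_n\rangle,\qquad m_a(k,n):=\frac{n^2\varphi(n^2)}{\lambda_{a,k}+n^2}.
\]
By Step~2 in the proof of Proposition~\ref{prop:RD}, condition (R) says precisely that $\|m_a\|_{\rm S}$ is bounded uniformly for large $a$.

Put $p_n:=\lfloor\log_2n^2\rfloor$ and $q_k:=\lfloor\log_2|\lambda_{a,k}|\rfloor$. We first show that the matrix
\[
\rho(k,n):=\frac{n^2}{\lambda_{a,k}+n^2}-\mathbf 1_{\{p_n\geq q_k\}}
\]
has Schur norm bounded by an absolute constant. For $d\in\mathbb Z$, the part of $\rho$ on which $p_n-q_k=d$ is block diagonal, with $p_n$ and $q_k$ constant on each block. We have
\[
\rho(k,n)=\sum_{j\geq1}\Big({-\frac{\lambda_{a,k}}{n^2}}\Big)^j\quad\text{if }d\geq2,\qquad\rho(k,n)=-\sum_{j\geq1}\Big({-\frac{n^2}{\lambda_{a,k}}}\Big)^j\quad\text{if }d\leq-2.
\]
Each term is a function of $k$ times a function of $n$, so these parts have norm at most $2^{2-|d|}$. If $|d|\leq1$, put $s:=\frac32\cdot2^{p_n}$ on each block. Then $|s-n^2|\leq s/3$, $|\lambda_{a,k}+s|\geq s$, and
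\[
\frac{n^2}{\lambda_{a,k}+n^2}=\sum_{j\geq0}\frac{n^2(s-n^2)^j}{(\lambda_{a,k}+s)^{j+1}}.
\]
Hence each of these three parts of $\rho$ has norm at most $3$. Summing over $d$ gives the bound on $\|\rho\|_{\rm S}$. Since $\varphi$ is bounded, we may now replace $m_a$ by the matrix $\varphi(n^2)\mathbf 1_{\{p_n\geq q_k\}}$.

Suppose that the norm of this matrix is finite for one value of $a$. For every $l$ larger than some $j_0$, there is a row $k$ with $q_k=2l$. Take these rows and the columns $n=2^j$, where $j_0<l,j\leq j_0+m$. The resulting submatrix is $\varphi(4^j)\mathbf 1_{\{j\geq l\}}$. By the monotonicity of $\varphi$, the numbers $\varphi(4^{j_0+m})\log(m+1)$ are bounded. This gives the decay of $\varphi$ in \eqref{eq:loglog}.

Conversely, this decay implies $\varphi(n^2)\leq c/\log(p_n+2)$. It is therefore enough to bound the norm of the single matrix $\mathbf 1_{\{p\geq q\}}/\log(p+2)$, where $p,q\in\mathbb Z_+$. Divide $\mathbb Z_+$ into the intervals
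\[
I_l:=\{p\in\mathbb Z_+:2^{2^l}\leq p+2<2^{2^{l+1}}\},\qquad l\in\mathbb Z_+.
\]
On $I_l\times I_l$, the triangular matrix has norm $O(2^l)$ and the weight is $O(2^{-l})$. Hence the block diagonal part is bounded. The remainder is the sum over $l$ of the rectangles $\{q<\min I_l\}\times I_l$, whose norms are $O(2^{-l})$. Thus (R) holds, and \eqref{eq:loglog} follows from Theorem~\ref{thm:Hilbert}.
\end{example}

\section{Concluding remarks}
For perturbations $\Delta C$ with $C$ relatively bounded and $\Delta$ an arbitrary small bounded operator, robustness of an exponentially stable sampled-data system is a property of the pair $(A,C)$ alone. It is equivalent to generation, and generation is equivalent to a Lipschitz estimate in the operator norm. On Hilbert spaces, these properties are decided by the first Dyson--Phillips term, or by the resolvent inequality (R).

Three questions remain. We do not know whether (D) alone implies (G) on every Banach space. Our arguments do not determine the largest permissible norm of $\Delta$. We have also not treated perturbations $B\Delta C$ in which both $B$ and $C$ are unbounded.

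\end{document}
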